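# The Sample Size Needed for the Global Oracle Property in Semi-Confirmatory Factor Analysis with Random Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all cross loadings of an oblique factor model are penalized, the theory of Huang, Chen, and Weng (2017) guarantees only that some local maximizer of the penalized likelihood (PL) is an oracle estimator. This article asks how large the sample size $N$ must be before that maximizer can be picked out. We assume normal data on $P$ indicators, a fixed number of pervasive factors that are not nearly collinear, and nonzero loadings drawn from bounded densities. The answer depends on a combinatorial index $\alpha>1$ of the zero pattern. With $Z$ zero loadings and a suitably tuned SCAD or MCP penalty, an oracle local maximizer exists once $N\gg P^2\log Z$. Every global maximizer is an oracle estimator once $N\gg P^{2\alpha/(\alpha-1)}\log Z$. The second exponent is optimal when the zeros that determine $\alpha$ are hidden among many similar indicators. Below it, in the worst case over populations, no method recovers the pattern or estimates the factor correlations consistently. For $M$ factors with $M$ zeros per column, all in different rows, the threshold is of exact order $P^{2M}$.

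**Key words:** factor analysis model, penalized likelihood, oracle property, simple structure, minimax lower bound.

## 1. Introduction

Penalized likelihood (PL) lets a researcher specify part of a structural equation model and leave the rest to the data. In the semi-confirmatory approach of Huang, Chen, and Weng (2017), the loadings suggested by theory are estimated freely, and the others receive a SCAD (Fan & Li, 2001) or MCP (Zhang, 2010) penalty. Huang et al. proved that some local maximizer of the PL criterion has the oracle property. They extended this to the global maximizer under their Condition F, which requires the model to be identified without the penalty. They also named the case $P>N$ as a direction for future work.

Condition F fails in their leading example, because a factor model in which every cross loading is estimated can be rotated. One might hope that the condition is a technical convenience, and that a unique sparsest rotation can be found about as soon as the local theory applies. The present study shows that this is false. When there are many indicators, wrong rotations produce nearly zero loadings by chance. The sample must be large enough to tell all of these from exact zeros.

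Several works have addressed the recovery of sparse loadings. Thurstone (1947) asked for at least $M$ zeros in each column, and Reiersøl (1950) studied the resulting identification problem. Zheng, Ng, and Zhang (2022, Theorem 2) gave a counting condition under which a generic mixing matrix is identified by its sparsity. That condition is closely related to the inequality $\alpha>1$ used below. Liu, Wallin, Chen, and Moustaki (2023) proved selection consistency of thresholded $L^p$ rotation for fixed $P$. Poignard and Terada (2023) analyzed SCAD and MCP in factor models of diverging dimension. Cui, Chen, Ouyang, and Xu (2026) obtained oracle inference from a local optimum of a folded concave rotation criterion when pure indicators dominate. Asiaee, Pal, O'Quinn, and Long (2026) treated global optimizers in unidentified path models of fixed dimension, and gave a lower bound for weak correlations. In graphical models, Uhler, Raskutti, Bühlmann, and Yu (2013) and Evans (2020) showed that identifiable structures can be hard to distinguish. To our knowledge, however, no earlier study determines how the sample size needed to find the sparsest rotation depends on its zero pattern.

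We give an upper bound for the global PL maximizer that needs no pure indicators. We also give a lower bound, valid for all methods, that has the same exponent on a broad class of patterns. The index of a pattern plays the role that maximum density plays in thresholds for small random subgraphs (Bollobás, 1981). The lower bound uses the second moment method for planted problems (e.g., Banks, Moore, Verzelen, Vershynin, & Xu, 2016). The upper bound uses the EM inequality (Dempster, Laird, & Rubin, 1977) with a change of factor basis, as in parameter expansion (Liu, Rubin, & Wu, 1998).

Section 2 introduces the model and the index. Section 3 states the results, Section 4 revisits a published analysis, and Section 5 discusses limitations. All proofs are in the appendices.

## 2. The PL Method and an Index of the Zero Pattern

Let $Y=\Lambda\eta+\epsilon$ be a centered vector of $P$ indicators of $M\ge2$ factors, with covariance matrix

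$$\Sigma(\theta)=\Lambda\Phi\Lambda^{T}+\Psi,\qquad \theta=(\Lambda,\Phi,\Psi).$$

Fix a small $\kappa>0$. In the parameter space $\Theta$, the matrix $\Lambda$ is unrestricted, $\Psi$ is diagonal and positive, and $\Phi$ is a correlation matrix with $\Phi\succeq\kappa I$. With $S=N^{-1}\sum_nY_nY_n^T$, the log-likelihood and the PL criterion are

$$\mathcal L(\theta)=-\tfrac12\log|\Sigma(\theta)|-\tfrac12\operatorname{tr}\{\Sigma(\theta)^{-1}S\},\qquad
\mathcal U(\theta)=\mathcal L(\theta)-\sum_{p,m}c_{pm}\,\rho(|\lambda_{pm}|).$$

The loadings with $c_{pm}=0$ form the confirmatory part, and those with $c_{pm}=1$ form the exploratory part. The penalty $\rho$ is SCAD or MCP with level $\gamma$ and fixed shape $\delta$. We use only its continuity and the following facts, in which $\bar\rho$ is a constant multiple of $\gamma^2$:

$$\rho(0)=0,\qquad \tfrac{\gamma}{2}\min(s,\gamma)\le\rho(s)\le\bar\rho,\qquad \rho(s)=\bar\rho\ \text{ for } s\ge\delta\gamma. \tag{1}$$

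Let $\Lambda^*_p$ be row $p$ of the true loading matrix, and let $A_p=\{m:\lambda^*_{pm}\ne0\}$. The *pattern* is $\mathcal A=(A_1,\dots,A_P)$, and $Z$ is its number of zeros. For a factor $m$ and a nonempty set $T$ of other factors, define

$$z_m(T)=\#\{p:\ m\notin A_p,\ A_p\cap T\neq\emptyset\},\qquad
\operatorname{ind}(\mathcal A)=\min_{m,T}\frac{z_m(T)}{|T|}.$$

Adding multiples of the columns in $T$ to column $m$ puts $z_m(T)$ zeros at risk and provides $|T|$ free coefficients. The index is the smallest ratio of these two numbers.

**Example 1.** Each column has $z\ge M$ zeros, where $z$ is fixed, and no row has two zeros. Then $z_m(T)=z$ for all $m$ and $T$, so the index is $z/(M-1)$. The confirmatory part consists of one nonzero loading per indicator, spread evenly over the factors.

**Example 2.** Every rational index $\alpha=z/k>1$ also occurs with at most three nonzero loadings per indicator. Take $M=k+1$ and cut $[0,k]$ into $z$ intervals of equal length. Let $G_i$ be the set of $j\le k$ for which $(j-1,j)$ meets the $i$th interval. Since that interval has length $1/\alpha<1$, we have $|G_i|\le2$. For each $i$, give one indicator the support $G_i$. Divide the other indicators evenly among the supports $G_1\cup\{M\},\dots,G_z\cup\{M\}$ and $\{M\}$. The confirmatory part consists of the first nonzero loading in each row.

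At least $\alpha|T|$ of the short intervals are needed to cover $|T|$ unit intervals. Hence $z_M(T)\ge\alpha|T|$, with equality for $T=\{1,\dots,k\}$. For distinct $j,m\le k$, at least two of the sets $G_i$ contain $j$, and at most one contains both $j$ and $m$. Together with the indicators of support $\{M\}$, this makes $z_m(T)$ of order $P$ whenever $m\le k$. The index is therefore $\alpha$ for large $P$.

## 3. Asymptotic Properties of the PL Method and a Lower Bound

Three theorems are given. The first two are upper bounds for the local and global oracle properties, and the third is the lower bound. Throughout, $P\to\infty$, while $M$, $\kappa$, $\delta$, and a number $\alpha>1$ are fixed. The other quantities may vary with $P$.

**Condition A.** The vectors $\eta_n\sim\mathcal N(0,\Phi^*)$ and $\epsilon_n\sim\mathcal N(0,\Psi^*)$ are mutually independent and independent of $\Lambda^*$. The correlation matrix $\Phi^*$ satisfies $\Phi^*\succeq2\kappa I$, and $\Psi^*$ is diagonal with entries in $[\kappa,1/\kappa]$.

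**Condition B.** The pattern is nonrandom and the rows of $\Lambda^*$ are independent. The nonzero entries of each row lie in $[-1,1]$ and have a joint density bounded by $1/\kappa$.

**Condition C.** Each factor has at least $\kappa P$ nonzero loadings, and $\operatorname{ind}(\mathcal A)\ge\alpha$.

**Condition D.** Every true zero is penalized: $c_{pm}=1$ whenever $m\notin A_p$.

**Condition E.** Some pair $(m,T)$ has $z_m(T)=\alpha|T|$. For each indicator $p$ counted by this $z_m(T)$, at least $\kappa P$ indicators $q$ satisfy $A_q=A_p\cup\{m\}$ and $c_{qm}=1$.

Condition B makes the results statements about typical loading values. The rows need not be identically distributed. Condition E is used only for the lower bound. It says that each critical zero could as well have belonged to many other indicators. Both examples satisfy Conditions C–E for small $\kappa$.

A *population* consists of a pattern, the row distributions, $\Phi^*$, and $\Psi^*$. Probabilities refer to the loadings and the sample jointly, and "w.h.p." means with probability tending to one. Theorems 1 and 2 hold along every sequence of populations, and hence uniformly. An *oracle estimator* is a point of $\Theta$ that has exactly the true pattern and maximizes $\mathcal L$ among all points of $\Theta$ having the true zeros.

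**Theorem 1.** (Local oracle property) *Assume Conditions A–D, $N\gamma^2/\log Z\to\infty$, and $P\gamma\to0$. Then w.h.p. $\mathcal U$ has a local maximizer $\hat\theta$ such that*

(a) *$\hat\theta$ is an oracle estimator;*

(b) *$\hat\Phi-\Phi^*=o_p(1)$ after suitable sign changes of the factors.*

**Theorem 2.** (Global oracle property) *Assume Conditions A–D, $N\gamma^2/\log Z\to\infty$, and $P^{\alpha/(\alpha-1)}\gamma\to0$. Then w.h.p. $\mathcal U$ attains its maximum on $\Theta$, and every global maximizer satisfies* (a) *and* (b) *after its factors are reordered.*

A suitable $\gamma$ exists in Theorem 1 when $N\gg P^2\log Z$, and in Theorem 2 when $N\gg P^{2\alpha/(\alpha-1)}\log Z$. An index larger than one is at least $M/(M-1)$, so the exponent never needs to exceed $2M$. The next theorem shows that no other method can close the gap between the two exponents.

**Theorem 3.** (Lower bound) *Let $\mathcal A$ satisfy Conditions C–E, with $\kappa$ small enough in terms of $M$. Let $\Pi$ be the set of populations that satisfy Conditions A–D and whose pattern is a row permutation of $\mathcal A$. Suppose that*

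$$N=o\big(P^{2\alpha/(\alpha-1)}\big).$$

(a) *For every estimator of the pattern, the infimum over $\Pi$ of the probability of being correct up to the order of the factors tends to zero.*

(b) *Consider testing "all factor correlations are at most $0.1$ in absolute value" against "some factor correlation is at least $0.6$ in absolute value." For every test, the worst-case probabilities over $\Pi$ of the two types of error sum to at least $1-o(1)$.*

Thus, when $P^2\log Z\ll N\ll P^{2\alpha/(\alpha-1)}$, the oracle estimator is among the local maximizers, but no rule finds it throughout $\Pi$. This covers global maximization, warm starts, information criteria, and rotation methods. Part (b) shows that the failure extends to the substantive conclusions drawn from the model. Applying Theorems 2 and 3 to the examples gives the following.

**Corollary 1.** *Under Conditions A and B with small $\kappa$, consider the row permutations of Example 1 that satisfy Condition D, and put $N_*=P^{2z/(z-M+1)}$. If $N/N_*\to\infty$, the suitably tuned global PL maximizer selects the true pattern w.h.p., uniformly over populations. If $N/N_*\to0$, no method does. In particular, $N_*=P^{2M}$ for $z=M$. The same holds for Example 2 with $N_*=P^{2\alpha/(\alpha-1)}$, provided that the first condition is replaced by $N/(N_*\log P)\to\infty$.*

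*Remark 1.* The exponent has a simple heuristic explanation. A rival rotation can place $z=z_m(T)$ zeros in about $P^z$ ways. Its free coefficients produce $|T|$ of them exactly. Each of the other $z-|T|$ loadings falls within sampling error of zero with probability about $N^{-1/2}$. Rivals therefore disappear when $P^zN^{-(z-|T|)/2}$ is small.

*Remark 2.* An index above one is needed for sparsity to single out the truth. If $z_m(T)\le|T|$, some nontrivial combination of the columns in $T$ vanishes on all but at most one of the $z_m(T)$ indicators. If Condition B holds and the factors are pervasive, then for large $P$ this combination is almost surely nonzero on some indicator of $m$. Adding a multiple of it to column $m$ removes one loading and creates at most one.

## 4. Real Data Illustration

Small indices occur in practice. Huang et al. (2017, Table 2) fitted three factors to nine psychological tests. In their selected model, the speed factor loads on tests 7, 8, and 9. Of these, only test 8 has a zero loading on the visual factor. Hence $z_{\rm visual}(\{\text{speed}\})=1$, which is the boundary case of Remark 2.

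Add $s$ times the speed column to the visual column, and replace $\eta_{\rm speed}$ by $\eta_{\rm speed}-s\,\eta_{\rm visual}$. The published, rounded estimates then give three solutions.

| $s$ | Visual loadings of tests 7, 8, 9 | Visual–speed correlation |
|---|---|---|
| 0 (published) | −0.35, 0, 0.41 | 0.39 |
| 0.35/0.85 | 0, 0.30, 0.62 | 0.07 |
| −0.41/0.50 | −1.05, −0.60, 0 | 0.75 |

All three have the same implied covariance matrix, scaling loadings, and number of parameters. Their nonzero entries above exceed the reported $\hat\delta\hat\gamma=0.25$, so they also tie in the PL criterion. At index one such ties are exact. Theorem 3 shows that above index one, ties to within sampling error can persist in very large samples.

## 5. Conclusion and Future Direction

In the factor model with random loadings, the global oracle property holds without identification of the unpenalized model. The price is a sample size of order $P^{2\alpha/(\alpha-1)}$, up to a logarithm. Under Condition E every method pays this price, so PL has the optimal exponent.

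The study has several limitations. First, the number of factors is fixed, the errors are normal and uncorrelated, and $\Theta$ fixes the factor variances and excludes nearly collinear factors. Second, the populations in the lower bound have nonzero loadings as small as order $1/P$. Theorem 1 shows that $N\gg P^2\log Z$ copes with these locally, but the optimal rate under a fixed lower bound on the loadings is not determined here. Third, patterns that violate Condition E may be easier than Theorem 2 suggests. Finally, we have not studied the choice of $\gamma$ by BIC or the computation of the global maximizer.

## Appendix A: Properties of Random Loading Matrices

The letters $c$ and $C$ denote positive constants that do not depend on $P$ or on the population. Bounding the volume of a slab in a cube, Condition B gives

$$\mathbb P(|\Lambda_p^*t|\le u)\le Cu/|t_j|\qquad(t\in\mathbb R^M,\ j\in A_p). \tag{2}$$

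We also use

$$\int_{\mathbb R}\min(1,u/|s|)^\alpha\,ds=\frac{2\alpha u}{\alpha-1}. \tag{3}$$

Conditions B and C are assumed in this appendix.

**Lemma 1.** *For each $(m,T)$ there are a set $J$ of at most $M\lceil\alpha M\rceil$ indicators counted by $z_m(T)$, and weights $w_{pj}\ge0$ for $p\in J$ and $j\in T$, such that*

$$w_{pj}=0\ \text{ if } j\notin A_p,\qquad \sum_jw_{pj}\le1,\qquad \sum_pw_{pj}=\alpha .$$

*If $z_m(T)=\alpha|T|$, then $J$ contains all these indicators and $\sum_jw_{pj}=1$ for each.*

*Proof.* For each $j\in T$, put into $J$ exactly $\lceil\alpha M\rceil$ of the indicators counted by $z_m(\{j\})$, or all of them if there are fewer. Every $T'\subset T$ then meets at least $\alpha|T'|$ of the sets $A_p$, $p\in J$. Form a network with capacity $\alpha$ from the source to each $j$, infinite capacity from $j$ to $p$ when $j\in A_p$, and capacity one from each $p$ to the sink. Every cut has capacity at least $\alpha|T|$, so a maximum flow gives the weights. The last claim follows by summing them. ∎

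The next lemma shows that a rotation cannot gain approximate zeros without losing more of the true ones.

**Lemma 2.** *Fix a factor $m$ and $b\ge1$, and suppose that $P\tau^{1-1/\alpha}\to0$. Let $\tau_p\ge\tau$ be nonrandom, with $\sum_p\tau_p\le2P\tau$ and with $\tau_p\le2\tau$ for every row containing a zero. Define*

$$r(t)=\#\{p:m\in A_p,\ |\Lambda^*_pt|\le\tau_p\},\qquad l(t)=\#\{p:m\notin A_p,\ |\Lambda^*_pt|>\tau_p\},$$

*and $r_0=\lceil\alpha M\rceil$. Then w.h.p. $r(t)\le(1-1/r_0)\,l(t)$ for all $t$ with $t_m=1$ and $\|t\|_\infty\le b$.*

*Proof.* For $1\le r<r_0$, call $t$ an $r$-witness if $r(t)\ge r$ and $l(t)\le r$. Call it an $r_0$-witness if $r(t)\ge r_0$. If $t$ is not a witness of any kind, then either $r(t)=0$, or $r(t)<r_0$ and $l(t)\ge r(t)+1$. The claimed inequality holds in both cases.

Let $\pi_r$ be the probability that an $r$-witness exists. If $t$ is one, then every $t'$ with $t'_m=1$ and $\|t'-t\|_\infty\le\tau/M$ is an $r$-witness for the tolerances $2\tau_p$. Markov's inequality gives

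$$\pi_r\le C\tau^{-(M-1)}\int\mathbb P(t\text{ is an $r$-witness for the tolerances }2\tau_p)\,dt,$$

where the $M-1$ free coordinates range over $[-b-1,b+1]$. Call row $p$ small if $|\Lambda_p^*t|\le2\tau_p$. By (2) and independence, the probability that at least $r$ rows with $m\in A_p$ are small is at most $(CP\tau)^r$. Since $M-1\le r_0/\alpha$, this already gives $\pi_{r_0}\le C(P\tau^{1-1/\alpha})^{r_0}$.

For $r<r_0$, apply Lemma 1 with $T$ the set of all other factors. A witness also requires that all rows of $J$ outside some $L\subset J$ with $|L|\le r$ be small. This event is independent of the preceding one. Put $q_j=\min(1,C\tau/|t_j|)$ and $l_j=\sum_{p\in L}w_{pj}$. For given $L$, the probability is at most

$$\prod_{p\in J\setminus L}\ \min_{j\in A_p}q_j\le\prod_{p\in J\setminus L}\prod_jq_j^{w_{pj}}=\prod_jq_j^{\alpha-l_j}.$$

By Hölder's inequality and (3), the integral of the $j$th factor is at most $C\tau^{1-l_j/\alpha}$. There are boundedly many sets $L$, and $\sum_jl_j\le r$. Hence

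$$\pi_r\le C(P\tau)^r\tau^{-r/\alpha}=C(P\tau^{1-1/\alpha})^r\to0.\qquad∎$$

**Lemma 3.** (a) *W.h.p. $\Lambda^{*T}\Lambda^*\succeq cPI$.* (b) *There is a random $\beta\ge1$ with $\beta=O_p(1)$ such that, for all $j\ne m$ and all $t\in\mathbb R^M$,*

$$\#\{p:m\notin A_p,\ |\Lambda_p^*t|\ge|t_j|/\beta\}\ge z_m(\{j\})/\beta .$$

*Proof.* (a) A unit vector $t$ has some $|t_j|\ge M^{-1/2}$. By (2), $\mathbb E(\Lambda^*_pt)^2\ge c$ for each of the at least $\kappa P$ indicators of factor $j$. Thus $\mathbb E\Lambda^{*T}\Lambda^*\succeq cPI$, while each entry of $\Lambda^{*T}\Lambda^*$ has variance at most $P$.

(b) Write $n=z_m(\{j\})$. If $n<M$, it is enough to find one row. By Hall's theorem, there are $M-1$ rows with a zero on $m$ that form, in the other columns, a square matrix $X$ with nonzero diagonal. Its determinant is one of finitely many nonzero polynomials in bounded variables with bounded joint density. Hence $\|X^{-1}\|=O_p(1)$, and one of these rows has the required property.

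If $n\ge M$, form $\lfloor n/M\rfloor$ disjoint groups of $M$ of the $n$ rows. Within a group, let $d$ be the distance from column $j$ to the span of the other columns. That span is a proper subspace of $\mathbb R^M$, so the density bound gives $\mathbb P(d\le u)\le Cu$. By Markov's inequality, with probability at least $1-2Cu$, at least half of the groups have $d>u$. For every $t$, each such group contains a row with $|\Lambda_p^*t|\ge u|t_j|/\sqrt M$. ∎

## Appendix B: Proofs of Theorems 1 and 2

We assume Conditions A–D, $N\gamma^2/\log Z\to\infty$, and $P\gamma\to0$. These hold under either theorem and imply $N/P^2\to\infty$. All bounds below hold w.h.p., simultaneously for all global maximizers.

**Step 1: sampling error.** Let $e_p$ be the $p$th unit vector, and put

$$\xi_p=\Big\|\frac1N\sum_n\epsilon_{np}\eta_n\Big\|+\frac1{\sqrt P}\Big\|\frac1N\sum_n\epsilon_{np}\epsilon_n-\psi^*_pe_p\Big\|.$$

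These variables are independent of $\Lambda^*$, and $\mathbb E\xi_p\le CN^{-1/2}$. Conditioning on $(\epsilon_{np})_n$ and using normal and chi-square tail bounds gives $\mathbb P(\xi_p>C\sqrt{x/N})\le Ce^{-x}$ for $1\le x\le N$. At most $Z$ rows contain a zero. Therefore

$$\frac1P\sum_p\xi_p=o_p(\gamma),\qquad \max_{p:\,|A_p|<M}\xi_p=o_p(\gamma),\qquad \max_p\xi_p=o_p(1). \tag{4}$$

**Step 2: consistency and existence.** Consider any $\theta$ with $\mathcal U(\theta)\ge\mathcal U(\theta^*)$. Put $G=\Sigma^{*1/2}\Sigma(\theta)^{-1}\Sigma^{*1/2}-I$ and $E=\Sigma^{*-1/2}S\Sigma^{*-1/2}-I$. Then

$$\operatorname{tr}G-\log|I+G|+\operatorname{tr}(GE)=2\{\mathcal L(\theta^*)-\mathcal L(\theta)\}\le CP\gamma^2 .$$

The left side is convex in $G$ and vanishes at zero. For $\|G\|_F\le1/2$ it is at least $\|G\|_F^2/4-\|G\|_F\|E\|_F$. Since $\|E\|_F=O_p(P/\sqrt N)$, it follows that $\|G\|_F\le C(\|E\|_F+\sqrt P\gamma)$. Thus, for some $\Delta=o_p(P\gamma)$,

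$$(1-\Delta)\Sigma^*\preceq\Sigma(\theta)\preceq(1+\Delta)\Sigma^*, \tag{5}$$

and the same inequalities hold for $S$.

The diagonal of (5) shows that $\psi_p$ and $\|\Lambda_p\|$ are bounded. Comparing $M$th eigenvalues and using Lemma 3(a) then gives $\Lambda^T\Lambda\succeq cPI$. For both $\Lambda$ and $\Lambda^*$, a bound of this form survives the deletion of $M+1$ rows.

Fix $p$. By the Cauchy–Binet formula, there are disjoint sets $I_1,I_2$ of $M$ rows, neither containing $p$, on which $\Lambda^*$ and $\Lambda$ respectively have determinants at least $c$ in absolute value. Hence there are bounded vectors $x$ and $y$, supported on $I_1\cup\{p\}$ and $I_2\cup\{p\}$, with $x_p=y_p=1$ and $\Lambda^{*T}x=\Lambda^Ty=0$. By (5),

$$|\psi_p-\psi^*_p|=|x^T\{\Sigma(\theta)-\Sigma^*\}y|\le C\Delta\,(x^T\Psi^*x)^{1/2}(y^T\Psi y)^{1/2}\le C\Delta. \tag{6}$$

The set $\{\theta:\mathcal U(\theta)\ge\mathcal U(\theta^*)\}$ is therefore compact, and a global maximizer $\hat\theta$ exists.

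**Step 3: reduction to least squares.** The E-step at $\hat\theta$ yields

$$V=(\hat\Phi^{-1}+\hat\Lambda^T\hat\Psi^{-1}\hat\Lambda)^{-1},\quad K=V\hat\Lambda^T\hat\Psi^{-1},\quad \Omega=V+KSK^T,\quad W=SK^T\Omega^{-1}.$$

By Step 2, $\|V\|\le C/P$ and $\|K\|\le C/\sqrt P$. The identity $V+K\Sigma(\hat\theta)K^T=\hat\Phi$ and (5) show that both $\Omega$ and $KSK^T$ equal $\hat\Phi+o_p(1)$.

For a row vector $v$, put $f_p(v)=(v-W_p)\Omega(v-W_p)^T/(2\hat\psi_p)$. This lies between constant multiples of $\|v-W_p\|^2$. The EM inequality states that, for every $P\times M$ matrix $B$,

$$\mathcal L(B,\hat\Phi,\hat\Psi)-\mathcal L(\hat\theta)\ge\sum_p\{f_p(\hat\Lambda_p)-f_p(B_p)\}. \tag{7}$$

Replacing the single row $\hat\Lambda_p$ by $W_p$ raises the penalty by at most $M\bar\rho$. Global optimality therefore gives

$$\|\hat\Lambda_p-W_p\|\le C\gamma. \tag{8}$$

Write $S=\Lambda^*S_{\eta Y}+\Psi^*+\Xi$, where $S_{\eta Y}=N^{-1}\sum_n\eta_nY_n^T$. Row $p$ of $\Xi$ has norm at most $C\sqrt P\,\xi_p$. From $W\Omega=SK^T$ we obtain

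$$WKSK^T=\Lambda^*S_{\eta Y}K^T+(\Psi^*\hat\Psi^{-1}\hat\Lambda-W)V+\Xi K^T .$$

By (6) and (8), the rows of the middle term have norm at most $C(\Delta+\gamma)/P=o_p(\gamma)$. With $H=S_{\eta Y}K^T(KSK^T)^{-1}$, it follows that, uniformly in $p$,

$$\|W_p-\Lambda^*_pH\|\le C\xi_p+o_p(\gamma). \tag{9}$$

In particular, $\max_p\|\hat\Lambda_p-\Lambda_p^*H\|=o_p(1)$, so $\|H\|\le C$ by Lemma 3(a). Then (5) gives $\|\Lambda^*(H\hat\Phi H^T-\Phi^*)\Lambda^{*T}\|=o_p(P)$. Consequently,

$$H\hat\Phi H^T=\Phi^*+o_p(1),\qquad \|H\|+\|H^{-1}\|\le C. \tag{10}$$

**Step 4: exact zeros.** Let $\hat R$ be the penalty paid by $\hat\theta$. A matrix with the true zeros pays at most $R_0=\bar\rho\,(\sum_{p,m}c_{pm}-Z)$. Reordering the factors of $\hat\theta$ permutes the columns of $W$ and $H$ and preserves (7)–(10). The symbol $\hat R$ always denotes the penalty before reordering. For a given ordering, put

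$$D_p=\sum_{m\notin A_p}\rho(|\hat\lambda_{pm}|),\qquad D=\sum_pD_p .$$

**Lemma 4.** *Fix $c_0>0$. W.h.p. the following holds for every ordering. If $\hat R\ge R_0+c_0D$, then $D=0$, the off-diagonal entries of $H$ are $o(\gamma)$, and $\hat\theta$ maximizes $\mathcal L$ among the points of $\Theta$ with the true zeros.*

*Proof.* By (4) and (9), there is a nonrandom $\nu_0=o(\gamma)$ such that w.h.p. $\|W_p-\Lambda^*_pH\|\le\nu_0$ for every row containing a zero. Put $g=(\gamma/\nu_0)^{1/(M^2+2)}$, which tends to infinity. One of the $M^2+1$ intervals $(\nu_0g^i,\nu_0g^{i+1}]$, $0\le i\le M^2$, contains no $|H_{jm}|$. Call it $(\nu,g\nu]$, and note that $g\nu=o(\gamma)$.

Let $H^\circ$ be $H$ with all entries of absolute value at most $\nu$ set to zero. It is invertible by (10), and its nonzero entries exceed $g\nu$ in absolute value. Call row $p$ *exceptional* if $H^\circ_{jm}\ne0$ for some $j\in A_p$ and $m\notin A_p$. For each $p$, we choose $B_p$ in the span of the rows of $H^\circ$ indexed by $A_p$.

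*Rows that are not exceptional.* Here the span is the coordinate subspace on $A_p$, because $H^\circ$ is invertible. Let $B_p$ minimize $f_p$ on this subspace. The distance from $W_p$ to the subspace is at most $C\nu$, and it is zero if the row has no zeros. The distance from $\hat\Lambda_p$ to the subspace is at most $s_p=\sum_{m\notin A_p}|\hat\lambda_{pm}|$. The triangle inequality, in the norm defining $f_p$, and (1) give

$$f_p(B_p)-f_p(\hat\Lambda_p)\le C\nu\min(\nu,s_p)\le C(\nu/\gamma)D_p\le\tfrac12c_0D_p .$$

*Exceptional rows.* Take $B_p=\Lambda^*_pH^\circ$, so that $f_p(B_p)\le C\nu^2$. Suppose there are $n>0$ such rows. Then some pair $j\ne m$ with $H^\circ_{jm}\ne0$ has $z_m(\{j\})\ge n/M^2$. Apply Lemma 3(b) to column $m$ of $H^\circ$. At least $n/(M^2\beta)$ rows with $m\notin A_p$ satisfy $|(\Lambda_p^*H^\circ)_m|\ge g\nu/\beta$.

These rows are exceptional, and w.h.p. they have $|W_{pm}|\ge g\nu/(2\beta)$. For each of them, either $|\hat\lambda_{pm}|$ or $|\hat\lambda_{pm}-W_{pm}|$ is at least $g\nu/(4\beta)$. Hence $f_p(\hat\Lambda_p)+c_0D_p/2\ge c(g\nu/\beta)^2$. Since $g^2/\beta^3\to\infty$ in probability, the sums over exceptional rows satisfy

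$$\sum f_p(B_p)\le Cn\nu^2<\sum\{f_p(\hat\Lambda_p)+\tfrac12c_0D_p\}.$$

*Comparison.* Let $\theta'$ be $(B(H^{\circ})^{-1},H^\circ\hat\Phi H^{\circ T},\hat\Psi)$, rescaled to unit factor variances. It has the true zeros by construction. It lies in $\Theta$ by (10) and Condition A. Its covariance matrix is $B\hat\Phi B^T+\hat\Psi$. By (7),

$$0\ge\mathcal U(\theta')-\{\mathcal L(\hat\theta)-\hat R\}\ge-\tfrac12c_0D+\hat R-R_0\ge\tfrac12c_0D,$$

and the middle inequality is strict if $n>0$. Thus $D=0$ and $n=0$. Every $z_m(\{j\})$ is positive, so $n=0$ forces $H^\circ$ to be diagonal. Finally, every $\theta$ with the true zeros satisfies $\mathcal L(\theta)-R_0\le\mathcal L(\hat\theta)-\hat R$, and $\hat R\ge R_0$. ∎

Whenever the conclusion of Lemma 4 holds, (10) gives $H_{mm}^2=1+o_p(1)$, and part (b) of the theorems follows.

**Proof of Theorem 1.** Let $\mathcal U^\circ$ be the criterion that penalizes only the true zeros, and apply Steps 1–4 to a global maximizer $\hat\theta$ of $\mathcal U^\circ$. Without reordering, $\hat R=D$ and $R_0=0$, so Lemma 4 applies. By (8)–(10),

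$$|\hat\lambda_{pm}|\ge c|\lambda^*_{pm}|-C(\gamma+\xi_p).$$

For any constant $C'$, the expected number of nonzero loadings with $|\lambda^*_{pm}|\le C'(\gamma+\xi_p)$ is $O(P\gamma)$ by (2). Hence w.h.p. all true nonzero loadings have estimates exceeding $\delta\gamma$ in absolute value, and $\hat\theta$ is an oracle estimator. Moreover, $\mathcal U-\mathcal U^\circ$ is constant near $\hat\theta$, so $\hat\theta$ is a local maximizer of $\mathcal U$. ∎

**Proof of Theorem 2.** By (10), $H$ has bounded entries and $|\det H|\ge c$. We can therefore order the factors so that $|H_{mm}|\ge c$ for all $m$. Let $t^{(m)}$ be column $m$ of $H$ divided by $H_{mm}$. These vectors are bounded. By (8) and (9), there is a constant $C_1$ such that

$$|\hat\lambda_{pm}|<\delta\gamma\quad\Longrightarrow\quad|\Lambda^*_pt^{(m)}|\le\tau_p:=C_1(\gamma+\xi_p).$$

Condition on the $\xi_p$, which are independent of $\Lambda^*$. By (4), Lemma 2 applies with $\tau=C_1\gamma$. Let $r$ be the number of true nonzero loadings with $|\hat\lambda_{pm}|<\delta\gamma$. Each of them is counted by $r(t^{(m)})$ for its column $m$. Each row counted by $l(t^{(m)})$ contributes $\bar\rho$ to $D$. Summing Lemma 2 over $m$ gives $\bar\rho\,r\le(1-1/r_0)D$.

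The sum of $\bar\rho-\rho(|\hat\lambda_{pm}|)$ over all loadings does not depend on the ordering. Hence

$$\hat R\ge\bar\rho\sum_{p,m}c_{pm}-\sum_{p,m}\{\bar\rho-\rho(|\hat\lambda_{pm}|)\}\ge R_0+D-\bar\rho\,r\ge R_0+D/r_0 .$$

Lemma 4 now gives $D=0$, and therefore $r=0$. Thus $\hat\theta$ has exactly the true pattern and is an oracle estimator. ∎

## Appendix C: Proof of Theorem 3

Additional observations can be ignored, so we may assume $N\ge P$. Relabel the factors so that $m=1$ in Condition E, and put $z=z_1(T)=\alpha|T|$.

**Step 1: a family of populations.** Condition E provides $z$ disjoint blocks, each of the same size $n\ge cP$. Each block contains one indicator $p$ counted by $z_1(T)$, together with $n-1$ indicators of support $A_p\cup\{1\}$ whose loading on factor 1 is penalized. Let $u=(u_1,\dots,u_z)$ select one indicator from each block. Give the selected indicator the support $A_p$, and give the rest of its block the support $A_p\cup\{1\}$. The result is a row permutation of $\mathcal A$ that satisfies Conditions C and D. From now on, the supports refer to this permuted pattern.

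Take $t\in[0,1]^T$ and set $t_j=0$ for the other $j\ge2$. With $\zeta\sim\mathcal N(0,I_M)$, let

$$\eta_1=\zeta_1,\qquad \eta_j=\frac{\zeta_j+t_j\zeta_1}{\sqrt{1+t_j^2}}\quad(j\ge2),\qquad \Psi^*=I .$$

Draw independent variables $a_p$, uniform on $[-\frac12,\frac12]$, and $x_{pj}$, uniform on $[-\frac1{4M},\frac1{4M}]$ for $j\in A_p\setminus\{1\}$. Set the other $x_{pj}$ to zero and write $x_pt=\sum_{j\ge2}x_{pj}t_j$. Note that $|x_pt|\le1/4$. Define

$$\lambda^*_{pj}=x_{pj}\sqrt{1+t_j^2}\quad(j\ge2),\qquad \lambda^*_{p1}=(a_p-x_pt)\,1\{1\in A_p\}.$$

The loadings lie in $[-1,1]$, the row densities are at most $(2M)^M$, and $\Phi^*\succeq I/\{2(1+\sqrt M)^2\}$. For small $\kappa$, each pair $(u,t)$ therefore defines a population in $\Pi$. In this population,

$$Y_p=b_p\zeta_1+\sum_{j\ge2}x_{pj}\zeta_j+\epsilon_p,\qquad b_p=\begin{cases}a_p,&1\in A_p,\\ x_pt,&1\notin A_p.\end{cases}$$

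Outside the blocks, $b_p$ equals $a_p$ or $0$, whatever the value of $(u,t)$.

**Step 2: likelihood ratios.** Reveal all $x_{pj}$ and all $N$ values of $\zeta$. Their distribution does not depend on $(u,t)$, and revealing them can only help. Let $\sigma^{-2}$ be the sum of squares of the $N$ values of $\zeta_1$. We condition on values of $\zeta$ for which $1/(2\sqrt N)\le\sigma\le1/4$, an event that holds w.h.p. The $x_p$ and the least squares estimates $y_p\sim\mathcal N(b_p,\sigma^2)$ of the block rows are then sufficient for $(u,t)$.

Let $Q$ be the distribution under which $b_p=a_p$ in every block row. Under $Q$, each $y_p$ has density $f(y)=\int_{-1/2}^{1/2}\varphi_\sigma(y-a)\,da$, where $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density. The likelihood ratio of $(u,t)$ with respect to $Q$ is

$$\prod_{i=1}^zh_{u_i}(t),\qquad h_p(t)=\frac{\varphi_\sigma(y_p-x_pt)}{f(y_p)}.$$

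Under $Q$, the $h_p(t)$ have mean one and are independent across rows.

For $|\mu|\le1/4$, pairing $v$ with $-v$ gives

$$f(y)\ge\int_{-\sigma}^{\sigma}\varphi_\sigma(y-\mu-v)\,dv\ge2e^{-1/2}\sigma\,\varphi_\sigma(y-\mu)\ge\sigma\,\varphi_\sigma(y-\mu).$$

Take $\mu$ to be the midpoint of $x_pt$ and $x_pt'$. Then

$$\varphi_\sigma(y-x_pt)\,\varphi_\sigma(y-x_pt')=\varphi_\sigma(y-\mu)^2\,e^{-\{x_p(t-t')\}^2/(4\sigma^2)},$$

so $\mathbb E_Q[h_p(t)h_p(t')\mid x_p]\le\sigma^{-1}e^{-\{x_p(t-t')\}^2/(4\sigma^2)}$. Let $\chi_i$ be the common value of $\mathbb E_Q[h_p(t)h_p(t')]$ for $p$ in block $i$. Integrating over $x_{pj}$ gives

$$\chi_i\le Cq_j/\sigma\quad\text{for every } j\in A_p\cap T,\qquad q_j=\min\big(1,\sigma/|t_j-t'_j|\big). \tag{11}$$

Now let $t$ and $t'$ be independent and uniform on one of the cubes $[0,0.1]^T$ and $[0.9,1]^T$. The $q_j$ are independent, and $\mathbb Eq_j^\alpha\le C\sigma$ by (3). Lemma 1 gives weights $w_{ij}$, indexed by blocks and by factors in $T$, with $\sum_jw_{ij}=1$ and $\sum_iw_{ij}=\alpha$. Finally, the assumption on $N$ gives

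$$\varepsilon_P:=\frac{\sigma^{1/\alpha}}{n\sigma}\le\frac{CN^{(\alpha-1)/(2\alpha)}}{P}\to0 .$$

**Step 3: proof of (a).** Let $L_u$ be the likelihood ratio averaged over $t$. Taking the weighted geometric mean of the bounds (11) gives

$$n^{-z}\,\mathbb E_QL_u^2=\mathbb E\prod_i\frac{\chi_i}n\le\prod_{j\in T}\mathbb E\Big(\frac{Cq_j}{n\sigma}\Big)^\alpha\le(C\varepsilon_P)^z .$$

A pattern known up to the order of the factors determines $u$, through the number of nonzero loadings in each row. For uniform $u$ and any estimator $\hat u$, two applications of the Cauchy–Schwarz inequality give

$$\mathbb P(\hat u=u)=n^{-z}\sum_u\mathbb E_Q[L_u1\{\hat u=u\}]\le(C\varepsilon_P)^{z/2}\,n^{-z/2}\sum_uQ(\hat u=u)^{1/2}\le(C\varepsilon_P)^{z/2}.$$

The success probability averaged over $(u,t)$ thus tends to zero, and so does its infimum over $\Pi$.

**Step 4: proof of (b).** Let $\bar L=n^{-z}\sum_uL_u$. Two independent uniform selections from a block coincide with probability $1/n$. By (11), the same weights, and Minkowski's inequality,

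$$\mathbb E_Q\bar L^2=\mathbb E\prod_i\Big(1-\frac1n+\frac{\chi_i}n\Big)\le\prod_{j\in T}\mathbb E\Big(1+\frac{Cq_j}{n\sigma}\Big)^\alpha\le(1+C\varepsilon_P)^z\to1 .$$

For either cube, the total variation distance between the mixture over $(u,t)$ and $Q$ therefore tends to zero. So does the distance between the two mixtures. On the first cube, every factor correlation lies in $[0,0.1]$. On the second, $\phi^*_{1j}\ge0.9/\sqrt{1.81}>0.6$ for $j\in T$. The two average error probabilities of any test thus sum to $1-o(1)$, and the worst-case probabilities are no smaller. ∎
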